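# Worst-State Coverage of Distributional Conformal Prediction for Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov Distributional Conformal Prediction (MDCP) and its leave-one-out variant (PMDCP) differ by one term in a kernel sum, and they are asymptotically equivalent at every fixed state. We find the exact limit of their conditional coverage at the *worst* state of an unbounded state space. For MDCP with a Gaussian kernel and $\alpha\le 0.1$, the limit is the nominal level $1-\alpha$. For other kernels it is at least $1-2\alpha$, and the factor 2 is sharp. For PMDCP it is at most $0.404$, whatever the nominal level. More generally, validity at all states has a sharp threshold, for small $\alpha$, in the weight that an observation gives to itself. The threshold is twice the largest mean overshoot of a subordinator built from the kernel. The results require a regularity condition on rare states, which we verify for nonlinear autoregressions. Without it, the worst-state coverage can be zero for a uniformly ergodic chain.

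## 1 Introduction

A forecast is often needed most when a system is in an unusual state, such as a market after a large move or a river near flood level. The record contains few precedents for such states. A prediction interval (PI) can cover well on average, and even at each fixed state in the limit, and still fail where precedents are scarce.

Conformal prediction (Vovk et al., 2005) gives unconditional coverage for exchangeable data. Useful conditional coverage requires further assumptions (Vovk, 2012; Lei and Wasserman, 2014). Distributional conformal prediction (Chernozhukov et al., 2021) pursues it by calibrating estimated probability integral transforms, which are also the basis of Model-Free prediction (Politis, 2013).

Dai et al. (2026) carried this method over to Markov processes. Their MDCP ranks each observation with a kernel estimate that includes the observation itself, while their PMDCP leaves it out. Their theory concerns a compact state space and treats the two as equivalent. Their simulations have unbounded states and show a persistent difference. In all 40 settings of their Tables 1–4, MDCP has the more variable length and the less variable conditional coverage. Because MDCP occasionally returns very wide intervals, they favor PMDCP of the two.

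Existing theory does not resolve this difference. The conditional guarantees of Chernozhukov et al. (2021) and Dai et al. (2026) hold in probability, so they ignore sets of states with vanishing mass. For independent data, Lei and Wasserman (2014) obtain uniform guarantees when the design density is bounded below. The pointwise bounds for localized methods (Guan, 2023; Min et al., 2026; Conrad et al., 2026) are informative when the test point has many neighbors. Hore and Barber (2025) obtain relaxations of conditional coverage by randomization. Jiang et al. (2026) show that temporal dependence can destroy the unconditional coverage of the leave-one-out jackknife, which is a different failure from the one found here.

Two classical facts do apply with few neighbors. A weighted rank is conservative if the test point has the largest weight and is counted wholly in the tail (Harrison, 2012; Barber et al., 2023). A mid-$p$-value, which counts half of the test point, is in general valid only up to a factor 2 (Rubin-Delanchy et al., 2019). The MDCP rank is of the second kind.

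We ask what the coverage of these methods is at the worst state, and how much weight an observation must give itself to keep that coverage at $1-\alpha$. We know of no earlier answer, even for independent data.

### 1.1 Our contributions

1. We find the limiting conditional coverage along sequences of states with few, many or no neighbors, and deduce the limit of the worst-state coverage (Theorem 1).
2. We determine the critical self-weight for validity at all states when $\alpha$ is small, and the factor by which miscoverage is inflated below it (Theorem 2). For the Gaussian kernel, less than half of the classical conservative weight suffices.
3. We show that MDCP with a Gaussian kernel loses no coverage at the usual levels, whereas PMDCP fails at every level above $0.404$ (Theorem 3). The self-weight that causes the very wide MDCP intervals is also what protects their coverage.
4. We verify our assumptions for a class containing all the simulation models of Dai et al. (2026), and show that fast mixing alone is not enough (Propositions 1 and 2).

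Section 2 defines the methods, Section 3 states the results, and Section 4 evaluates the constants. Proofs are in the Appendix.

### 1.2 Notations

We write $\|\cdot\|$ for the maximum norm, $B(x,r)$ for its closed balls, $|\Gamma|$ for Lebesgue measure, and $d_+=\max(d,0)$. The constants $c,C>0$ and $\rho\in(0,1)$ may change between lines. Throughout, $\alpha\in(0,1)$, $b=\alpha/2$ and $\bar b=1-b$.

## 2 Distributional Conformal Prediction with a Self-Weight

### 2.1 The Markov setting

We observe $Y_1,\dots,Y_n$. Put $X_t=(Y_t,\dots,Y_{t-p+1})$, and let $\pi$ be its law.

- **A1** $\{Y_t\}_{t\in\mathbb Z}$ is a strictly stationary real-valued Markov process of order $p$, and $\{X_t\}$ has $\beta$-mixing coefficients $\beta(k)\le C\rho^k$.
- **A2** The transition distribution function $F(y|x)$ has a density $q(y|x)\le C$, and $|F(y|x)-F(y|x')|\le C\|x-x'\|$.

The variables $U_t=F(Y_t|X_{t-1})$ are i.i.d. uniform, and each is independent of the past (Rosenblatt, 1952).

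For $k\ge p$, let $q_k(x|z)$ be the density of $X_k$ given $X_0=z$, computed from $q$. We use the bounded version $f(x)=\int q_p(x|z)\,\pi(dz)$ of the stationary density. Whenever $f(x)>0$, dividing joint densities by $f(x)$ defines the conditional law $\mathbb P_x$ of the process given $X_n=x$.

### 2.2 A family containing MDCP and PMDCP

Let $w$ be a kernel and put $W(z)=\prod_{j=1}^p\{w(z_j)/w(0)\}$. Let $K$ be a distribution function, let $h,h_0$ be bandwidths, and put $N=n-p+1$.

**Algorithm 1 (self-weight $\omega\ge0$).** For each candidate $y\in\mathbb R$:

1. Set $Y_{n+1}=y$. For $t=p+1,\dots,n+1$, with $i$ in the same range and $0/0=1/2$, compute
$$
\hat U_t(y)=\frac{\omega/2+\sum_{i\ne t}W\big(\frac{X_{i-1}-X_{t-1}}h\big)K\big(\frac{Y_t-Y_i}{h_0}\big)}{\omega+\sum_{i\ne t}W\big(\frac{X_{i-1}-X_{t-1}}h\big)},\qquad \hat V_t(y)=|\hat U_t(y)-1/2|.
$$
2. Compute $\hat p(y)=N^{-1}\#\{t:\hat V_t(y)\ge\hat V_{n+1}(y)\}$.

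**Output:** $\hat C=\{y:\hat p(y)>\alpha\}$.

For symmetric $K$, the choice $\omega=1$ is MDCP and $\omega=0$ is PMDCP.

### 2.3 The limiting rank

Take a unit-rate Poisson process of points $(z_i,t_i)$ in $\mathbb R^p\times(0,\infty)$, and put $S_t=\sum_{t_i\le t}W(z_i)$. This is a driftless subordinator. Its Lévy measure $\nu$ is the image of Lebesgue measure under $W$, restricted to $(0,1]$. Its mean rate is $\mu=\int W=\int a\,\nu(da)$.

For an independent uniform variable $U$, define
$$
T_\lambda=\frac{\omega/2+S_{\lambda U}}{\omega+S_\lambda},\qquad \psi(\lambda)=2\,\mathbb P(T_\lambda<b),\qquad \Psi_\omega(\alpha)=\sup_{0\le\lambda\le\infty}\psi(\lambda),
$$
with $T_\infty=U$ and $S_\infty=\infty$. The law of $T_\lambda$ is symmetric about $1/2$. Also $\psi(0)=0$ and $\psi(\infty)=\alpha$, so $\Psi_\omega(\alpha)\ge\alpha$.

We call $\alpha$ *regular* if $\mathbb P(T_\lambda=b)=0$ for all $\lambda$. If $w(v)$ is strictly decreasing in $|v|$ where it is positive, then $\nu$ has no atoms and every $\alpha$ is regular. If $w$ has bounded support, the laws of $T_\lambda$ for $0<\lambda<\infty$ share the same atoms, so all but countably many $\alpha$ are regular.

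## 3 Uniform Conditional Validity of PIs

We need three more assumptions.

- **A3** $f>0$ on $\mathbb R^p$, and there is $r_0>0$ such that for all $x$, all $k\ge1$ and all $0<r\le r_0$:
  - (i) $|\log f(z)-\log f(x)|\le Cr(1+|\log f(x)|)$ for $z\in B(x,r)$;
  - (ii) $\mathbb P_x(X_{n-k}\in B(x,r))\le\pi(B(x,r))+C\rho^k\sqrt r$.
- **A4** $w$ is a symmetric density, continuous at 0 and nonincreasing in $|v|$. It either has bounded support or is the standard Gaussian density. $K$ has a symmetric density that is positive near 0.
- **A5** The bandwidths are deterministic, $h\asymp n^{-\tau}$ for some $0<\tau<1/p$, and $h_0\to0$.

Assumption A3(ii) says that the process does not linger near a state just before reaching it. The next result covers both simulation models of Dai et al. (2026), with normal or Laplace errors.

**Proposition 1.** *Let $Y_t=m(X_{t-1})+\varepsilon_t$, where $m$ is Lipschitz and $|m(x)|\le\varrho^p\|x\|+C$ for some $\varrho\in(0,1)$. Let the $\varepsilon_t$ be i.i.d. with density proportional to $\exp(-|y/\sigma|^\gamma)$, where $\gamma\ge1$. Then the stationary solution satisfies A1–A3.*

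If $w$ has bounded support, let $\mathcal X_n=\mathbb R^p$. If $w$ is Gaussian, let $\mathcal X_n=\{x:f(x)\ge n^{-A}\}$, where $A\ge1$ is fixed but arbitrary. The *worst-state coverage* is
$$
\mathrm{WC}_n=\inf_{x\in\mathcal X_n}\mathbb P_x(Y_{n+1}\in\hat C).
$$

**Theorem 1 (Coverage at all states).** *Assume A1–A5 and let $\alpha$ be regular.*

*(a) Let $x_n\in\mathcal X_n$ satisfy $nh^pf(x_n)\to\lambda\in[0,\infty]$. If $\omega=0$ and $w$ is Gaussian, assume $\lambda>0$. Then*
$$
\mathbb P_{x_n}(Y_{n+1}\notin\hat C)\to\psi(\lambda).
$$
*If $\omega>0$, then also $\mathbb P_{x_n}(\hat C=\mathbb R)\to\mathbb P\big(S_\lambda<\omega(1-\alpha)/\alpha\big)$.*

*(b) For every $\omega\ge0$, we have $\mathrm{WC}_n\to1-\Psi_\omega(\alpha)$.*

**Remark 1.** States with finite $\lambda$ occur many times in a long sample. By A3(i), the set $\{x:\lambda/2\le nh^pf(x)\le2\lambda\}$ contains a ball of radius $c/\log n$. Its expected number of visits up to time $n$ is therefore at least $c(h\log n)^{-p}$, which tends to infinity.

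It remains to bound $\psi$ for all $\lambda$ at once. The following inequality is our main tool. Put $\theta=\omega(1-\alpha)/2$.

**Lemma 1.** *Let $\omega>0$ and $\kappa\ge1$. Suppose that $\phi$ is nondecreasing, that $0\le\phi(d)\le\kappa d_+$ for all $d$, and that*
$$
\int\{\phi(d+ba)-\phi(d-\bar ba)\}\,\nu(da)\ge\mu\qquad\text{for all }d>\theta. \tag{1}
$$
*Then $\Psi_\omega(\alpha)\le\kappa\alpha$.*

Let $H(s)=\int_0^\infty\mathbb P(S_t\le s)\,dt$. By Wald's identity, $\mu H(s)-s$ is the mean overshoot of the subordinator over the level $s\ge0$. Define
$$
\omega_*=2\sup_{s\ge0}\{\mu H(s)-s\},\qquad \kappa_\omega=\sup_{s\ge0}\frac{\mu H(s)}{s+\omega/2}.
$$
Then $\kappa_\omega\ge1$, with strict inequality exactly when $\omega<\omega_*$.

For explicit bounds we use the mean excess of the kernel,
$$
e(s)=\frac{\int(W(z)-s)_+\,dz}{|\{W>s\}|},\qquad e^*=\sup_{s\ge0}e(s)\le1,
$$
with $e(s)=0$ when the denominator is $0$ or $\infty$.

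**Theorem 2 (The critical self-weight).** *Assume A4 and let $\omega>0$.*

*(a) If $\omega>\omega_*$, then $\Psi_\omega(\alpha)=\alpha$ for all sufficiently small $\alpha$.*

*(b) For every $\alpha$, $\Psi_\omega(\alpha)\le\kappa_\omega\alpha/(1-\alpha)$. As $\alpha\to0$, $\Psi_\omega(\alpha)/\alpha\to\kappa_\omega$. In particular, if $\omega<\omega_*$, then $\Psi_\omega(\alpha)>\alpha$ for all sufficiently small $\alpha$.*

*(c) We have $2e(0)\le\omega_*\le2e^*$. Moreover, $\Psi_\omega(\alpha)=\alpha$ whenever*
$$
\omega\ge e^*\,\frac{2-\alpha}{1-\alpha}. \tag{2}
$$

**Remark 2 (Comparison with the conservative rank).** For $\omega=(2-\alpha)/(1-\alpha)$, the event $T_\lambda<b$ is the event $(1+S_{\lambda U})/(1+S_\lambda)<b$. This is the classical conservative weighted rank. Condition (2) lowers its self-weight by the factor $e^*$. By Theorem 1, the total neighbor weight needed for a bounded interval falls by the same factor.

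**Theorem 3 (MDCP versus PMDCP).** *Assume A1–A5 and let $\alpha$ be regular.*

*(a) For MDCP, $\lim\mathrm{WC}_n\ge1-2\alpha$. No constant smaller than 2 works for all kernels and levels.*

*(b) Let $w$ be Gaussian, or Gaussian truncated to $[-R,R]$ with $R\ge3$. For MDCP, every order $p$ and every $\alpha\le0.1$,*
$$
\lim\mathrm{WC}_n=1-\alpha .
$$

*(c) For PMDCP, $\lim\mathrm{WC}_n\le0.404$ if $w$ has bounded support, and $\lim\mathrm{WC}_n=0$ if $w$ is Gaussian.*

**Remark 3 (Hull and trial range).** The coverage limits also hold for the convex hull of $\hat C$, by (6) below. Under Proposition 1, they still hold when candidates are restricted to $|y|\le\max_{t\le n}|Y_t|$, as in Dai et al. (2026). Indeed, if $\|x_n\|\to\infty$, then $|Y_{n+1}|\le\|x_n\|$ with probability tending to one. If $x_n$ is bounded, then $Y_{n+1}$ is tight, while the maximum diverges by Lemma 2(a).

With independent pairs, conditioning on the test covariate leaves the law of the sample unchanged. For a Markov process it selects the paths that lead to the current state. This selection can defeat every self-weight, so A3 cannot simply be dropped.

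**Proposition 2.** *Let $p=1$, and given $Y_t$, let $Y_{t+1}$ be uniform on $[0,(1+Y_t)/2]$. This chain on $[0,1]$ is uniformly ergodic, and its stationary version satisfies A1 and A2. Under A4, for all $\omega\ge0$, all $h,h_0>0$ and all $n\ge\max(3,1/\alpha)$,*
$$
\inf_{0<x<1}\mathbb P_x(Y_{n+1}\in\hat C)=0.
$$

**Remark 4 (Scope).** Our coverage is conditional on the current state, not on the whole sample. Cross-validated bandwidths are not covered. For the untruncated Gaussian kernel, we exclude states whose density is below an arbitrary fixed power of $1/n$. At $\omega=\omega_*$, we prove only that $\alpha\le\Psi_\omega(\alpha)\le\alpha/(1-\alpha)$.

## 4 Numerical Illustrations

The entries below come from closed forms; no simulation is involved. When $e^*=e(0)$, Theorem 2(c) gives $\omega_*=2e(0)$. Since $\mu H(0)=e(0)$, it then follows that $\kappa_1=\max(1,\omega_*)$.

*Table 1. Critical self-weights for $p=1$.*

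| Kernel | $e(s)$, $0\le s<1$ | $\omega_*$ | MDCP: $\lim_{\alpha\to0}\Psi_1(\alpha)/\alpha$ |
|---|---|---|---|
| Uniform | $1-s$ | $2$ | $2$ |
| Epanechnikov | $2(1-s)/3$ | $4/3$ | $4/3$ |
| Triangular | $(1-s)/2$ | $1$ | $1$ |
| Gaussian | $<0.47$ | $<0.94$ | $1$ |

*Table 2. Upper bounds from (8) on the limiting conditional coverage of PMDCP, rounded to three decimals. They do not depend on the nominal level or on the kernel of bounded support.*

| Expected number of neighbors | 1 | 1.8 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Coverage at most | 0.472 | 0.403 | 0.616 | 0.800 | 0.900 |

At the 95% level, MDCP asymptotically returns the whole trial range when the total neighbor weight is below 19. PMDCP keeps returning short intervals at such states and can undercover severely. This agrees with both patterns in the tables of Dai et al. (2026). We draw three practical conclusions.

- If coverage at unusual states matters, MDCP with a Gaussian kernel is preferable to PMDCP.
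- A very wide MDCP interval signals a lack of precedents. Replacing it by the PMDCP interval forfeits the guarantee.
- With another kernel, choosing $\omega$ by (2) gives asymptotic validity at all states.

## Appendix A. Proofs in Section 3

Put $\ell=\lceil\log^2n\rceil$, $r_n=h\log n$ and $\lambda_n=nh^pf(x_n)$. Call the indices $p+1\le i\le n-\ell$ *old*, and the remaining $\ell+1$ indices *recent*. Call a sequence $x_n$ *moderate* if $f(x_n)\ge n^{-A}$ eventually, for some fixed $A$. This holds whenever $\lambda_n$ is bounded away from zero.

Three elementary facts are used repeatedly. First, by A4,
$$
n\sup_{\|z\|>\log n}W(z)\to0. \tag{3}
$$
Second, by A3(i), every moderate sequence satisfies
$$
\sup_{z\in B(x_n,2r_n)}|f(z)/f(x_n)-1|\to0. \tag{4}
$$
Third, let $\eta_n=Cr_n+C\sqrt{h_0}+K(-h_0^{-1/2})$, which tends to zero. If $\|X_{i-1}-x\|\le r_n$ and $u=F(y|x)$, then
$$
\mathbf 1\{U_i\le u-\eta_n\}-\eta_n\le K\Big(\frac{y-Y_i}{h_0}\Big)\le\mathbf 1\{U_i\le u+\eta_n\}+\eta_n. \tag{5}
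$$
Indeed, by A2, $U_i\le u-\eta_n$ forces $y-Y_i\ge\sqrt{h_0}$, and $U_i>u+\eta_n$ forces $y-Y_i\le-\sqrt{h_0}$.

Lemmas 2–5 are stated and proved in Section A.6.

### A.1 Proof of Theorem 1

Write $\hat U_{n+1}(y)=(\omega/2+\hat L(y))/(\omega+\hat S)$. Under $\mathbb P_{x_n}$, the variable $U=F(Y_{n+1}|x_n)$ is uniform and independent of the sample.

For moderate $x_n$ and each $\epsilon>0$, Lemma 5 gives, with probability tending to one,
$$
\Big\{y:\hat V_{n+1}(y)\le\tfrac{1-\alpha}2-\epsilon\Big\}\subset\hat C\subset\Big\{y:\hat V_{n+1}(y)\le\tfrac{1-\alpha}2+\epsilon\Big\}. \tag{6}
$$
The first and last sets are intervals, since $\hat L$ is nondecreasing.

**Step 1. The case $0<\lambda<\infty$.** By Lemma 2(b) and (3), recent indices contribute $o_{\mathbb P}(1)$ to $\hat S$. By Lemmas 2(a) and 3, the process $\Xi_n$ of old points converges, jointly with $U$, to a Poisson process independent of $U$. Almost surely, no limit point has mark $U$ or lies at a discontinuity of $W$.

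The continuous mapping theorem, (5), and the tail bound of Lemma 3(c) now give
$$
(\hat L(Y_{n+1}),\hat S)\Rightarrow(S_{\lambda U},S_\lambda).
$$
If $\omega>0$ or $w$ is Gaussian, the limiting denominator is positive, so $\hat U_{n+1}(Y_{n+1})\Rightarrow T_\lambda$.

If $\omega=0$ and $w$ has bounded support, the recent contribution is exactly zero with probability tending to one. The number of points in the cube $\{W>0\}$ converges jointly with the pair above, and the rank is $1/2$ when this number is zero. So the same convergence holds.

By (6), symmetry and regularity, the miscoverage tends to $\psi(\lambda)$.

**Step 2. The case $\lambda=\infty$.** Lemmas 2 and 4 give $\hat S\to\infty$ and $\hat U_{n+1}(Y_{n+1})-U\to0$ in probability. By (6), the miscoverage tends to $\alpha$.

**Step 3. The whole line, for $\omega>0$ and $\lambda>0$.** We have
$$
\sup_y\hat V_{n+1}(y)=\frac{\hat S}{2(\omega+\hat S)}.
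$$
The claim follows from (6) and $\hat S\Rightarrow S_\lambda$, provided $S_\lambda$ has no atom at $\omega(1-\alpha)/\alpha$. In the Gaussian case $S_\lambda$ has no finite atoms. For bounded support, such an atom, together with the event $S_{\lambda U}=0$, would give $T_\lambda$ an atom at $b$, contradicting regularity.

**Step 4. The case $\lambda=0$.** Suppose first that $w$ vanishes outside $[-R,R]$, and put $B_n=B(x_n,Rh)$.

If $f(x_n)\ge n^{-4}$, then (4) gives $n\pi(B_n)\le C\lambda_n$. Otherwise, for large $n$, A3(i) gives $f\le Cf(x_n)^{1/2}\le Cn^{-2}$ on $B_n$. In both cases $n\pi(B_n)\to0$. By A3(ii),
$$
\mathbb P_{x_n}(\hat S>0)\le n\pi(B_n)+C\sqrt h\to0 .
$$
When $\hat S=0$, we have $\hat V_{n+1}\equiv0$, so $\hat p\equiv1$ and $\hat C=\mathbb R$.

If $w$ is Gaussian, then $x_n$ is moderate and $\omega>0$. By (3) and (4), the total old weight has $\mathbb P$-expectation at most $2\mu\lambda_n+o(1)$. Lemma 2 then gives $\hat S\to0$ in $\mathbb P_{x_n}$-probability. By (6), $\hat C=\mathbb R$ with probability tending to one.

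**Step 5. Part (b).** The density $f$ is continuous and positive, with infimum zero. So every $\lambda\in(0,\infty]$ is the limit of $\lambda_n$ for some sequence $x_n\in\mathcal X_n$. Hence $\limsup\mathrm{WC}_n\le1-\Psi_\omega(\alpha)$.

For the reverse inequality, take states within $1/n$ of the infimum. Every subsequence has a further subsequence on which $\lambda_n$ converges in $[0,\infty]$, and part (a) applies there. In the excluded case of $\omega=0$ with Gaussian $w$, Section A.3 shows directly that $\Psi_0(\alpha)=1$, so the reverse inequality is trivial. ∎

### A.2 Proof of Theorem 2

A driftless subordinator almost surely crosses each level $s>0$ by a jump that lands strictly above $s$. By the compensation formula, the level before the jump and the jump size have joint law $H(dy)\nu(da)$ on $\{y\le s<y+a\}$. See Bertoin (1996, Chapter III, Proposition 2 and Theorem 4).

Computing the total mass and the mean overshoot from this law gives, for $s>0$,
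$$
\int\{H(s)-H(s-a)\}\,\nu(da)=1,\qquad 0\le\mu H(s)-s\le e^*. \tag{7}
$$
Here $H=0$ on $(-\infty,0)$. The upper bound holds because the conditional mean overshoot, given the previous level $y$, is $e(s-y)$. Also $\mu H(0)=\mu/\nu((0,1])=e(0)$. Thus $2e(0)\le\omega_*\le2e^*$.

In what follows, $d>\theta$ corresponds to $s=(d-\theta)/\bar b>0$.

**Step 1. Part (c).** Take $\phi(d)=d\,\mathbf 1\{d\ge\theta\}$. For $d>\theta$,
$$
\phi(d+ba)-\phi(d-\bar ba)=a+\{\theta-\bar b(a-s)\}\mathbf 1\{a>s\}.
$$
Its $\nu$-integral is $\mu+\nu((s,\infty))\{\theta-\bar b\,e(s)\}$. Condition (2) says that $\theta\ge\bar be^*$. So (1) holds, and Lemma 1 applies with $\kappa=1$.

**Step 2. The upper bound in (b).** Take $\phi(d)=\mu H((d-\theta)/\bar b)$. Monotonicity and (7) give (1). Since $\bar b\ge1-\alpha$ and $\omega/2=\theta/(1-\alpha)$, for $d\ge\theta$ we have
$$
\phi(d)\le\kappa_\omega\Big(\frac{d-\theta}{\bar b}+\frac\omega2\Big)\le\frac{\kappa_\omega d}{1-\alpha}.
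$$
Lemma 1 gives the bound.

**Step 3. The limit in (b).** Fix $s\ge0$ and $t>(s+\omega/2)/\mu$, and take $\lambda=t/b$. Then
$$
\frac{\psi(\lambda)}\alpha=\frac1t\int_0^\lambda\mathbb P(S_v<bS_\lambda-\theta)\,dv .
$$
As $\alpha\to0$, the strong law gives $bS_\lambda-\theta\to t\mu-\omega/2>s$ almost surely. By Fatou's lemma, $\liminf\Psi_\omega(\alpha)/\alpha\ge H(s)/t$. Let $t\downarrow(s+\omega/2)/\mu$ and take the supremum over $s$.

**Step 4. Part (a).** Put $o=\omega_*/2\le1$, and choose $\delta\in(0,1)$ with $o+3\delta<\omega/2$. For $s\ge0$, define
$$
G_1(s)=(1+\delta)\mu H(s),\qquad G_2(s)=s+o+2\delta+\frac{\delta^2}4\min\Big(s,\frac4\delta\Big).
$$
Let $G=\min(G_1,G_2)$ on $[0,\infty)$ and $G=0$ elsewhere. Then $G$ is nondecreasing. Since $s\le\mu H(s)\le s+o$, we have
$$
G=G_1\text{ on }[0,1],\qquad G=G_2\text{ on }[4/\delta,\infty),\qquad G(s)\le s+o+3\delta\text{ for }s\ge0 .
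$$

Take $\alpha$ so small that $\epsilon:=b/\bar b\le\delta^2/4$ and $\bar b(o+3\delta)\le\theta$. We claim that
$$
\int\{G(s+\epsilon a)-G(s-a)\}\,\nu(da)\ge(1+\epsilon)\mu\qquad\text{for all }s>0 .
$$
There are three cases.

- If $G(s)=G_1(s)$, the integrand is at least $(1+\delta)\mu\{H(s)-H(s-a)\}$. By (7), the integral is at least $(1+\delta)\mu$.
- If $G(s)<G_1(s)$ and $s\le4/\delta$, then $s>1\ge a$. The integrand is at least $G_2(s)-G_2(s-a)=(1+\delta^2/4)a$.
- If $s>4/\delta$, the integrand is at least $G_2(s+\epsilon a)-G_2(s-a)\ge(1+\epsilon)a$.

Now put $\phi(d)=\bar b\,G((d-\theta)/\bar b)$. The claim gives (1), because $\bar b(1+\epsilon)=1$. For $d\ge\theta$, we have $\phi(d)\le d-\theta+\bar b(o+3\delta)\le d$. Lemma 1 applies with $\kappa=1$. ∎

### A.3 Proof of Theorem 3

We bound $\Psi_1$ and $\Psi_0$ directly, and then apply Theorem 1(b).

**Step 1. Part (a).** Here $\theta=1/2-b$. Take $\phi(d)=2d_+$ and $d>\theta$. The integrand in (1) equals $2a$ if $d\ge\bar ba$. Otherwise it equals $2(d+ba)$, which is at least $1-2b+2ba\ge a$. So $\Psi_1(\alpha)\le2\alpha$.

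For the uniform kernel, $\kappa_1\ge2\mu H(0)=2$. Theorem 2(b) then gives sharpness.

**Step 2. Part (b).** For $\alpha\le0.1$ we have $(2-\alpha)/(1-\alpha)\le19/9$, and $0.47\cdot19/9<1$. By (2), it suffices to show that $e^*<0.47$.

Let $p=1$ and $g(z)=z^2\exp(-z^2/2)$. Integration by parts gives
$$
e\big(\exp(-r^2/2)\big)=\frac1r\int_0^r\exp(-z^2/2)\,dz-\exp(-r^2/2)=\frac1r\int_0^rg .
$$
At $r_1=2.13$ this equals $0.4654\ldots$, while $g(r_1)=0.4694\ldots$.

The function $g$ is unimodal with mode $\sqrt2<r_1$. Hence $r\mapsto\int_0^r\{g-g(r_1)\}$ starts at zero, decreases, increases until $r_1$, and then decreases. It is negative at $r_1$, so it is never positive. Thus $e^*\le g(r_1)<0.47$.

In dimension $p$, the set $\{W>\exp(-r^2/2)\}$ is a Euclidean ball of radius $r$. A uniform point in it has Euclidean norm distributed as $rU^{1/p}\ge rU$. So the mean of $W$ over this ball is at most its value for $p=1$, and the same bound holds.

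Truncation at $R\ge3$ changes nothing for $r\le R$. For larger $r$, including $r=\infty$, the mean of $W$ over the level set is at most its mean over the ball of radius $R$. That mean is at most $\sqrt{2\pi}/(2R)<0.42$.

**Step 3. Part (c).** For bounded support, the number $M$ of points with positive weight is Poisson with mean $\zeta=\lambda|\{W>0\}|$. Given $M\ge1$, the mark $U$ is the smallest or the largest of $M+1$ uniform marks with probability $2/(M+1)$. In that case $T_\lambda\in\{0,1\}$. Therefore
$$
\psi(\lambda)\ge\mathbb E\Big[\frac2{M+1};\,M\ge1\Big]=\frac{2\{1-(1+\zeta)\exp(-\zeta)\}}\zeta . \tag{8}
$$
At $\zeta=1.8$ this exceeds $0.596$.

For the Gaussian kernel, write the points as $\lambda^{-1/p}\xi_i$, where $\{\xi_i\}$ has unit rate and $|\xi_1|_2<|\xi_2|_2<\cdots$. By dominated convergence,
$$
\sum_{i\ge2}\exp\Big(-\frac{|\xi_i|_2^2-|\xi_1|_2^2}{2\lambda^{2/p}}\Big)\to0\quad\text{almost surely as }\lambda\downarrow0 .
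$$
The nearest point thus takes all the relative weight, and $|T_\lambda-1/2|\to1/2$. Hence $\Psi_0(\alpha)=1$. ∎

### A.4 Proof of Proposition 1

By rescaling, take $\sigma=1$, and write the error density as $c_0\exp(-|y|^\gamma)$. Assumption A2 is immediate.

**Step 1. Assumption A1.** The norm $|x|_\varrho=\max_j\varrho^{j-1}|x_j|$ satisfies
$$
|X_t|_\varrho\le\varrho|X_{t-1}|_\varrho+C+|\varepsilon_t|. \tag{9}
$$
Since $q_p$ is positive and continuous, the chain is irreducible and aperiodic, and compact sets are small. The geometric drift theorem (Meyn and Tweedie, 1993, Theorem 15.0.1) gives a stationary law $\pi$ and a total variation bound $C(1+|x|_\varrho)\rho^k$ after $k$ steps from $x$. By (9), $\pi$ has a finite mean. Integrating the bound against $\pi$ gives A1.

**Step 2. Assumption A3(i).** Write $q_p(x|z)=c_0^p\exp(-J(x,z))$. Here $J^{1/\gamma}$ is the $\ell_\gamma$ norm of the $p$ errors leading from $z$ to $x$. It is Lipschitz in $x$, uniformly in $z$. For $\|x'-x\|\le r$, convexity therefore gives
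$$
J(x',z)\ge(1-Cr)J(x,z)-Cr .
$$
Let $\Lambda=-\log(f/c_0^p)\ge0$. For small $r$, Jensen's inequality yields $\Lambda(x')\ge(1-Cr)\Lambda(x)-Cr$. Exchanging $x$ and $x'$ proves A3(i).

Restricting $z$ to a compact set of positive mass also gives
$$
f(x)\ge c\exp(-C\|x\|^\gamma). \tag{10}
$$

**Step 3. Assumption A3(ii).** Consider a path from $X_0=z\in B(x,r)$ to $X_k=x$, with $r\le1$. Iterating (9) gives
$$
|x|_\varrho\le\varrho(|x|_\varrho+1)+C+\sum_{i=1}^k\varrho^{k-i}|\varepsilon_i| .
$$
By Hölder's inequality, $\sum_i\varrho^{k-i}|\varepsilon_i|^\gamma\ge2c\|x\|^\gamma-C$, uniformly in $k$. So the product of transition densities along the path is at most
$$
C\exp(-c\|x\|^\gamma)\prod_{i=1}^kc_0\exp\{-(1-\varrho^{k-i}/2)|\varepsilon_i|^\gamma\}.
$$

Bound the last $\min(k,p)$ factors by $c_0$, and integrate the others over the intermediate values. Their integrals are $(1-\varrho^{k-i}/2)^{-1/\gamma}$, whose product is bounded uniformly in $k$.

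It remains to multiply by $f(z)/f(x)$ and integrate over the $\min(k,p)$ free coordinates of $z$. These range over a set of volume at most $Cr$. By A3(i) and (10), $f(z)/f(x)\le\exp\{Cr(1+\|x\|^\gamma)\}$. For small $r_0$ we obtain
$$
\mathbb P_x(X_{n-k}\in B(x,r))\le Cr\exp(-c\|x\|^\gamma).
$$

On the other hand, (10) and (11) below give
$$
\mathbb P_x(X_{n-k}\in B(x,r))-\pi(B(x,r))\le C\rho^k\exp(C\|x\|^\gamma),
$$
which is trivial for $k<p$. Take the geometric mean of the two bounds with exponents $1-\delta$ and $\delta$. Choose $\delta\le1/2$ so small that the exponential factor is at most one. The result is at most $C\sqrt r\,\rho^{\delta k}$, which proves A3(ii). ∎

### A.5 Proof of Proposition 2

The transition density is at most 2, and at least 1 on $[0,1/2]$. This gives uniform ergodicity and A1. The function $F(y|x)=\min\{1,2y_+/(1+x)\}$ is Lipschitz in $x\in[0,1]$, so A2 holds. By induction on $k$, $f>0$ on $(0,1-2^{-k})$, and hence on $(0,1)$.

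Every path satisfies $1-Y_t\le2(1-Y_{t+1})$. Under $\mathbb P_x$, all observations therefore lie within $2^n(1-x)$ of 1.

Fix $n$ and let $x\uparrow1$. Put $k(y)=|K((y-1)/h_0)-1/2|$. Uniformly over $y$ and over these paths,
$$
\hat V_t(y)\to\frac{k(y)}{\omega+n-1}\quad(t\le n),\qquad \hat V_{n+1}(y)\to\frac{(n-1)k(y)}{\omega+n-1}.
$$
For each $\epsilon>0$, $k(y)$ is bounded away from zero on $|y-1|\ge\epsilon$. So for $x$ close enough to 1, all such candidates have $\hat p(y)=1/n\le\alpha$. The coverage is then at most $2\epsilon$. ∎

### A.6 Technical Lemmas

**Proof of Lemma 1.** Fix $0<\lambda<\infty$, and put $D(u)=bS_\lambda-S_{\lambda u}$ for $0\le u\le1$. Then $T_\lambda<b$ if and only if $D(U)>\theta$.

The jumps $(a_i,u_i)$ of $u\mapsto S_{\lambda u}$ form a Poisson process with intensity $\lambda\,\nu(da)\,du$. The function $\phi(D(u))$ is nonnegative and nonincreasing in $u$. Its jumps therefore sum to at most its initial value:
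$$
\sum_i\{\phi(D(u_i-))-\phi(D(u_i))\}\le\phi(bS_\lambda)\le\kappa bS_\lambda .
$$

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) computes the expectation of a nonnegative sum over Poisson points by inserting one point and integrating against the intensity. Inserting $(a,u)$ makes the values of $D$ just before and at $u$ equal to $D(u)+ba$ and $D(u)-\bar ba$. Taking expectations and using (1),
$$
\kappa b\lambda\mu\ge\lambda\int_0^1\mathbb E\int\{\phi(D(u)+ba)-\phi(D(u)-\bar ba)\}\,\nu(da)\,du\ge\lambda\mu\,\mathbb P(D(U)>\theta).
$$
Thus $\psi(\lambda)\le2\kappa b=\kappa\alpha$. The cases $\lambda=0$ and $\lambda=\infty$ are immediate. ∎

**Lemma 2 (Effect of conditioning).** *Let $x_n$ be moderate.*

*(a) The total variation distance between the laws of $(Y_1,\dots,Y_{n-\ell})$ under $\mathbb P_{x_n}$ and under $\mathbb P$ tends to zero.*

*(b) $\mathbb P_{x_n}\big(X_{n-k}\in B(x_n,r_n)\text{ for some }1\le k\le\ell\big)\to0$.*

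*Proof.* For $k\ge p$, the density of $\mathbb P_x$ with respect to $\mathbb P$ on $\sigma(Y_t:t\le n-k)$ is $q_k(x|X_{n-k})/f(x)$. Moreover,
$$
q_k(x|z)-f(x)=\int q_p(x|z')\,\{\mathbb P(X_{k-p}\in dz'\mid X_0=z)-\pi(dz')\},
$$
and $q_p$ is bounded. So A1 and A2 bound the total variation distance on this $\sigma$-field by
$$
C\rho^k/f(x). \tag{11}
$$
Taking $k=\ell$ proves (a). By A3(ii), the probability in (b) is at most $C\ell r_n^p+C\sqrt{r_n}$, which tends to zero. ∎

For old $i$, put $z_i=(X_{i-1}-x_n)/h$, and let $\Xi_n=\sum_{i\text{ old}}\delta_{(z_i,U_i)}$. Let $\bar W(z)=\sup_{\|v\|\le1}W(z-v)$.

**Lemma 3 (Neighbors of a state).** *Under $\mathbb P$, the following hold.*

*(a) If $\lambda_n\to\lambda\in(0,\infty)$, then $\Xi_n$ converges in law to a Poisson process of rate $\lambda$ on $\mathbb R^p\times[0,1]$.*

*(b) If $\lambda_n\to\infty$, then $\Xi_n(\Gamma)/\lambda_n\to|\Gamma|$ in $L^2$ for every bounded Borel set $\Gamma\subset\mathbb R^p\times[0,1]$.*

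*(c) In both cases, $\mathbb E\sum_{i\text{ old}}\bar W(z_i)\mathbf 1\{\|z_i\|>R\}\le2\lambda_n\int_{\|z\|>R}\bar W+o(1)$ for each $R$.*

*Proof.* Part (c) follows from (3) and (4).

Fix $\Gamma\subset B(0,R)\times[0,1]$, and let $I_i=\mathbf 1\{(z_i,U_i)\in\Gamma\}$. Since $U_i$ is independent of $X_{i-1}$, (4) gives $\mathbb EI_i=(|\Gamma|+o(1))\lambda_n/n$.

If $I_{i-k}=I_i=1$, then $X_{i-1}\in B(x_n,Rh)$ and $X_{i-1-k}\in B(X_{i-1},2Rh)$. Conditioning on $X_{i-1}$ and using A3(ii) gives
$$
\mathbb E(I_{i-k}I_i)\le C\sqrt h\,\lambda_n/n\qquad(k\ge1). \tag{12}
$$
Use (12) for $k\le\ell$ and A1 for $k>\ell$. This gives $\operatorname{Var}\Xi_n(\Gamma)\le C\lambda_n(1+\ell\sqrt h)+o(1)$, which proves (b).

For (a) we use the blocking argument of extreme value theory (Leadbetter et al., 1983). Divide the old indices into $j_n\sim n/\ell^2$ blocks of length $\ell^2$, separated by gaps of length $\ell$. The indices outside the blocks contribute $o(1)$ to $\mathbb E\Xi_n(\Gamma)$.

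By Bonferroni's inequalities and (12), a block contains a point of $\Gamma$ with probability
$$
\ell^2\,\mathbb EI_i+O(\ell^4\sqrt h/n)=(\lambda|\Gamma|+o(1))/j_n .
$$
Treating the blocks as independent changes probabilities by at most $j_n\beta(\ell)\to0$. Hence $\mathbb P(\Xi_n(\Gamma)=0)\to\exp(-\lambda|\Gamma|)$, and also $\mathbb E\Xi_n(\Gamma)\to\lambda|\Gamma|$. By Kallenberg's criterion, these two limits for finite unions of bounded rectangles imply (a); see Resnick (1987, Proposition 3.22). ∎

Define the estimates based on the old pairs alone:
$$
S^o(x)=\sum_{i\text{ old}}W\Big(\frac{X_{i-1}-x}h\Big),\qquad F^o(y|x)=\frac1{S^o(x)}\sum_{i\text{ old}}W\Big(\frac{X_{i-1}-x}h\Big)K\Big(\frac{y-Y_i}{h_0}\Big).
$$

**Lemma 4 (Many neighbors).** *If $\lambda_n\to\infty$, then $S^o(x)/\lambda_n\to\mu$ and $F^o(y|x)-F(y|x)\to0$ in $\mathbb P$-probability, uniformly over $x\in B(x_n,h)$ and $y\in\mathbb R$.*

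*Proof.* Consider the functions $(z,u')\mapsto W(z-v)\mathbf 1\{u'\le u\}$, for $\|v\|\le1$ and $u\in[0,1]$. Partition $B(0,R)\times[0,1]$ into finitely many boxes of mesh $\delta$, and bracket each function between its lower and upper step functions.

By A4, $\int\operatorname{osc}_{B(z,\delta)}W\,dz\to0$ as $\delta\to0$. So the integrals of the two step functions differ by an amount that tends to zero uniformly in $v$ and $u$.

Apply Lemma 3(b) to the boxes, and Lemma 3(c) outside $B(0,R)$. Letting $n\to\infty$, then $\delta\to0$, then $R\to\infty$, we get
$$
\sup_{v,u}\Big|\lambda_n^{-1}\sum_{i\text{ old}}W(z_i-v)\mathbf 1\{U_i\le u\}-\mu u\Big|\to0\quad\text{in probability}.
$$
Together with (3) and (5), this proves the lemma. ∎

**Lemma 5 (Calibration).** *For moderate $x_n$, in $\mathbb P_{x_n}$-probability,*
$$
\sup_{y\in\mathbb R}\ \sup_{0\le v\le1/2}\big|N^{-1}\#\{t:\hat V_t(y)\ge v\}-(1-2v)\big|\to0 .
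$$

*Proof.* Let $t$ be old. Both $\hat U_t(y)$ and $F^o(Y_t|X_{t-1})$ are weighted averages of numbers in $[0,1]$. Their common terms have total weight $S^o(X_{t-1})-1$. Their remaining terms have total weights at most $\omega+\ell+1$ and $1$, respectively. Hence $\sup_y|\hat U_t(y)-U_t|\le\Delta(X_{t-1})$, where
$$
\Delta(x)=\min\Big\{1,\ \sup_y|F^o(y|x)-F(y|x)|+\frac{\omega+\ell+2}{(S^o(x)-1)_+}\Big\}.
$$

Fix $R$ and cover $B(0,R)$ by $O(h^{-p})$ cubes $Q$ of side $h$. Let $N_Q$ count the old indices $t$ with $X_{t-1}\in Q$. The density $f$ is bounded below on these cubes, and $nh^p/\ell\to\infty$. Applying Lemmas 3(b) and 4 to the worst cube for each $n$ gives
$$
\max_Q\mathbb EN_Q^2\le C(nh^p)^2,\qquad \max_Q\mathbb E\sup_{x\in Q}\Delta(x)^2\to0 .
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E\Big[N^{-1}\sum_{t\text{ old}}\Delta(X_{t-1})\Big]\le\pi(\|x\|>R)+o(1).
$$
Since $R$ is arbitrary, this average tends to zero in $\mathbb P$-probability. The empirical distribution function of the old $U_t$ also converges uniformly to the uniform one, by the Glivenko–Cantelli theorem.

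Both statements involve only $Y_1,\dots,Y_{n-\ell}$, so Lemma 2(a) transfers them to $\mathbb P_{x_n}$. The recent indices form a vanishing fraction of all indices, and the limit $1-2v$ is continuous. The lemma follows. ∎
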